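# The Position of the Wide Layer in Periodically Activated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing Neural Tangent Kernel (NTK) analysis of cosine networks asks for one hidden layer with at least as many neurons as samples, and lets that layer sit anywhere. We determine how much of this freedom survives when the question concerns the loss landscape rather than initialization. A wide layer excludes spurious valleys, for all choices of the other widths, **if and only if it is one of the last three hidden layers**. The positive half runs the heat equation backwards inside the network. The negative half constructs valleys that no widening of the earlier layers can remove. They occur for random labels on any inputs that are distinct up to sign. Consequently, the minimum NTK eigenvalue at initialization can tend to infinity with the width while the probability that gradient flow fails stays bounded away from zero.

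## 1. Introduction

Sinusoidal activations are widely used in coordinate networks (Sitzmann et al., 2020). Saratchandran, Chng and Lucey (2024) studied the finite-width NTK of such networks, and we use their model. For inputs $X=[x_1,\dots,x_N]^T$, weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$ with $n_L=1$, and a frequency $s>0$, put

$$F_0=X,\qquad Z_l=F_{l-1}W_l,\qquad F_l=\cos(sZ_l)\ \ (1\le l<L),\qquad F_L=Z_L .$$

Let $\theta=(W_1,\dots,W_L)$ and $J=\partial F_L/\partial\theta$. The empirical NTK is $K_L=JJ^T$. The loss $\mathcal L=\frac12\|F_L-Y\|^2$ satisfies

$$\|\nabla\mathcal L\|^2\ge 2\lambda_{\min}(K_L)\,\mathcal L. \tag{1}$$

Following Nguyen, Mondelli and Montúfar (2021), Saratchandran et al. study $\lambda_{\min}(K_L)$ at initialization when $n_k\ge N$ for some hidden layer $k$. They emphasize that $k$ is arbitrary. They leave open the control of this eigenvalue during training, which by (1) would give a convergence theorem.

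For monotone activations, a wide layer followed by decreasing widths gives a benign landscape (Nguyen, 2019). Without monotonicity, the guarantee known to us requires the wide layer to be the last hidden one (Li, Ding and Sun, 2022). There is a natural obstacle to moving it earlier. The layers after it compute an oscillating function, and a sample can be caught at a local maximum of that function, below its label.

We find the exact position at which this obstacle appears. Our contributions are the following.

1. A wide layer among the last three hidden layers excludes spurious valleys, for all labels and all other widths.
2. A wide layer in any earlier position does not. If a hidden layer after the first is narrower than all later hidden layers, and at least two of these remain, then random labels produce valleys with loss $\Omega(N)$. The earlier widths are arbitrary.
3. For these architectures, gradient flow fails with a probability that does not vanish as the wide layer grows, although the NTK gap at initialization grows at least linearly.

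## 2. Notation and Assumptions

**Notation.** We write $[N]=\{1,\dots,N\}$, $\circ$ for the entrywise product, $\mathbf 1$ for an all-ones vector, and $W^+$ for the pseudoinverse. Norms are Euclidean or Frobenius unless marked otherwise. Vectors are *rationally independent* if no nontrivial integer combination of them vanishes.

**Valleys.** A *valley* is a connected component of a set $\{\theta:\mathcal L(\theta)<\ell\}$. It is *spurious* if the infimum of $\mathcal L$ on it exceeds the global infimum. Valleys are open, and a continuous path of non-increasing loss cannot leave one. Replacing $W_l$ by $sW_l$ for $l<L$ is a homeomorphism of parameter space, so we take $s=1$ in all proofs about valleys and feature matrices.

**Data.** We make one assumption.

> **A1.** $x_i\ne\pm x_{i'}$ whenever $i\ne i'$.

The network is even in $x$, so A1 is necessary for fitting arbitrary labels. It holds almost surely for samples from a density, and it holds for pixel grids in $[0,1]^{n_0}$. The input dimension is unrestricted.

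## 3. Main Result

The first part of the theorem constrains only the widths strictly between the wide layer and the last hidden layer. The second constrains only the widths from a bottleneck onwards.

**Theorem 3.1.** *Assume A1.*

*(i) Suppose $n_k\ge N$ for some $k\in[L-1]$, and $n_{k+1}\ge\dots\ge n_{L-2}$. The latter condition is empty if $k\ge L-3$. Then, for every $Y\in\mathbb R^N$, the infimum of $\mathcal L$ on every valley is $0$.*

*(ii) Suppose $2\le j\le L-3$ and $n_j<n_l$ for all $j<l\le L-1$. Let $p'=\sum_{l>j}n_{l-1}n_l$. There are $c>0$ and nonempty open intervals $I_1,\dots,I_A\subset(-1,1)$, with $A\le 2p'$, that depend only on $n_j,\dots,n_{L-1}$ and have the following property.*

*Let $Y\in[-1,1]^N$. Suppose there are disjoint sets $S_1,\dots,S_A\subset[N]$, each of size $M\ge1$, with $y_i\in I_\alpha$ for $i\in S_\alpha$. Then $\inf\mathcal L=0$, but there is a nonempty union of valleys $\mathcal U$ on which*

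$$cM\le\mathcal L\le 36\,p'\,cM .$$

*Moreover, $\mathcal U=\{\theta:(F_j,W_{j+1},\dots,W_L)\in\mathcal T\}$ for an open set $\mathcal T$ that does not depend on $X$ or on $n_1,\dots,n_{j-1}$.*

The label condition holds on a nonempty open set as soon as $N\ge2p'$. For i.i.d. labels uniform on $[-1,1]$ and fixed $n_j,\dots,n_{L-1}$, it holds with $M=\Omega(N)$ with probability $1-e^{-\Omega(N)}$. To see this, split the samples into $A$ nearly equal groups and apply Hoeffding's inequality in each.

**Corollary 3.2.** *Fix $L$ and $k\in[L-1]$. The condition $n_k\ge N$ excludes spurious valleys, for all other widths and all data satisfying A1, if and only if $k\ge L-3$.*

*Proof.* If $k\ge L-3$, use (i). Otherwise use (ii) with $j=L-3$, last three hidden widths $1,2,2$, and any $N\ge16$. ∎

The theorem also settles every tail of the form $d,m,\dots,m$ after the wide layer. For large $N$, spurious valleys occur for some labels exactly when $d<m$ and $m$ appears at least twice.

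## 4. Proof of Theorem 3.1

Both parts treat the upper layers as a network whose inputs can be moved independently. If that network has one hidden layer, its output weights can follow the backward heat equation, which raises local maxima and lowers local minima.

**Lemma 4.1.** *Let $w_1,\dots,w_m\in\mathbb R^d$ have distinct nonzero norms, and let $a_1,\dots,a_m$ be nonzero. Put*

$$g_t(u)=\sum_r a_r\,e^{t\|w_r\|^2/2}\cos\langle w_r,u\rangle .$$

*Fix $u_0\in\mathbb R^d$, $y\in\mathbb R$ and $\varepsilon>0$. For every sufficiently large $T$ there is a continuous $u:[0,T]\to\mathbb R^d$ with $u(0)=u_0$ such that*

$$|g_t(u(t))-y|\le|g_0(u_0)-y|+\varepsilon\quad(0\le t\le T),\qquad |g_T(u(T))-y|\le\varepsilon .$$

With two or more hidden layers, one can instead arrange that every small change of weights lowers some local maximum, apart from changes that reparametrize the input. The next lemma is the form of this fact that we need.

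**Lemma 4.2.** *Let $g(u;\vartheta)$ be a cosine network with input dimension $d$, scalar output, and $h\ge2$ hidden layers, all wider than $d$. Let $p'$ be its number of weights and $V_1$ its first weight matrix. There exist:*

- *an invertible $d\times d$ matrix $\Gamma$;*
- *a compact neighbourhood $\mathcal W$ of a point $\bar\vartheta$, in the affine space of weights for which the first $d$ columns of $V_1$ equal $\Gamma$;*
- *a number $\tau>0$ and an integer $A\le2p'$;*
- *closed balls $B_\alpha\subset\mathbb R^d$ of positive radius with centres $u_\alpha$, and nonempty open intervals $I_\alpha\subset(-1,1)$, for $\alpha\in[A]$,*

*such that the following hold.*

*(a) $|g(u_\alpha;\bar\vartheta)-y|\le4\tau$ for all $\alpha$ and all $y\in I_\alpha$.*

*(b) For each $\vartheta\in\mathcal W$ there is an $\alpha$ with $|g(u;\vartheta)-y|\ge\tau$ for all $u\in B_\alpha$ and $y\in I_\alpha$. If $\vartheta\in\partial\mathcal W$, the bound $\tau$ improves to $5\sqrt A\,\tau$.*

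*(c) $|g(u;\vartheta)-y|>|g(u_\alpha;\vartheta)-y|$ for all $\vartheta\in\mathcal W$, all $\alpha$, all $u\in\partial B_\alpha$ and all $y\in I_\alpha$.*

*(d) For each $\vartheta\in\mathcal W$, the function $g(\cdot\,;\vartheta)$ takes every value in $[-1,1]$.*

*(e) Any selection of one point from each $B_\alpha$ spans $\mathbb R^d$.*

The two lemmas are proved in Appendices B and C. We also use Theorem 6.1 below, on the feature matrices.

**Proof of Theorem 3.1(i).** Take a valley of $\{\mathcal L<\ell\}$. It is open, so by Theorem 6.1 it contains a point $\theta$ at which:

- $F_k$ has rank $N$, and the entries of $F_l$ lie in $(-1,1)$ for $k<l<L$;
- every $W_l$ has full rank;
- $W_L$ has no zero entry, and the columns of $W_{L-1}$ have distinct nonzero norms.

All paths below are continuous and defined on compact intervals. Call layer $l$ *free* if every path $Z(t)$ starting at $Z_l(\theta)$ is realized by a path of $(W_1,\dots,W_l)$ starting at $\theta$. Layer $k+1$ is free, by taking

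$$W_{k+1}(t)=W_{k+1}+F_k^+(Z(t)-Z(0)).$$

Suppose a hidden layer $l>k$ is free, and let $U(t)$ be any path in $\mathbb R^{N\times n_l}$ starting at $F_l$. We claim that

$$Z_{l+1}(t)=U(t)\,W_{l+1} \tag{2}$$

is realized by a path of $(W_1,\dots,W_{l+1})$.

Choose $r$ with $\|U(0)\|_{\max}<r<1$, and put $\lambda(t)=r/\max(r,\|U(t)\|_{\max})$. Then $\lambda(0)=1$, and the entries of $\lambda(t)U(t)$ lie in $(-1,1)$. Each entry of $Z_l(\theta)$ lies in an interval $(\nu\pi,(\nu+1)\pi)$ with $\nu\in\mathbb Z$, which the cosine maps homeomorphically onto $(-1,1)$. Since layer $l$ is free, we can realize $F_l(t)=\lambda(t)U(t)$. Setting $W_{l+1}(t)=W_{l+1}/\lambda(t)$ proves (2).

If also $n_{l+1}\le n_l$, then $W_{l+1}^+W_{l+1}=I$. Taking $U(t)=F_l+(Z(t)-Z(0))W_{l+1}^+$ in (2) shows that layer $l+1$ is free.

If $k\ge L-2$, it follows that layer $L$ is free, because $n_L=1$. We move the output along the segment to $Y$ and are done.

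If $k\le L-3$, it follows that layer $L-2$ is free. Apply Lemma 4.1 to each sample, with a common $T$. Here the $w_r$ are the columns of $W_{L-1}$, $a=W_L$, $u_0$ is the $i$-th row of $F_{L-2}$, and $y=y_i$. Let $U(t)$ have the resulting paths as its rows. Realize (2) with $l=L-2$, and at the same time set $(W_L(t))_r=a_re^{t\|w_r\|^2/2}$.

The $i$-th output is then $g_t(u_i(t))$. Along the path the loss is at most

$$\tfrac12\sum_i\big(|F_L(\theta)_i-y_i|+\varepsilon\big)^2,$$

which is below $\ell$ for small $\varepsilon$. So the path stays in the valley, and it ends with loss at most $N\varepsilon^2/2$. Since $\varepsilon$ is arbitrary, the infimum is $0$. ∎

**Proof of Theorem 3.1(ii).** By Theorem 6.1, the first column of $F_{L-1}$ can approximate $Y$ arbitrarily well. Hence $\inf\mathcal L=0$.

Apply Lemma 4.2 to the layers after $j$, with $d=n_j$ and $\vartheta=(W_{j+1},\dots,W_L)$. For $U\in\mathbb R^{N\times d}$ with rows $U_i$, put

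$$\widehat{\mathcal L}(U,\vartheta)=\tfrac12\sum_{i=1}^N\big(g(U_i;\vartheta)-y_i\big)^2 .$$

Then $\mathcal L(\theta)=\widehat{\mathcal L}(F_j,\vartheta)$. Let $S=\bigcup_\alpha S_\alpha$, and let $\mathcal L_S$ be the part of this sum over $i\in S$. Write $\alpha(i)$ for the index with $i\in S_{\alpha(i)}$.

*A barrier.* Consider the compact set $\mathcal B=\prod_{i\in S}B_{\alpha(i)}\times\mathcal W$. By (a) and (b),

$$\tfrac12M\tau^2\le\min_{\mathcal B}\mathcal L_S\le8AM\tau^2 .$$

No minimizer has $\vartheta\in\partial\mathcal W$, since there $\mathcal L_S\ge\frac{25}2AM\tau^2$. No minimizer has $U_i\in\partial B_{\alpha(i)}$, since by (c) moving $U_i$ to the centre would lower the loss. By compactness we can choose $\ell\le9AM\tau^2$ with

$$\min_{\mathcal B}\mathcal L_S<\ell\le\min_{\partial\mathcal B}\mathcal L_S. \tag{3}$$

*Changes of input coordinates.* Write the first $d$ columns of $V_1$ as $Q\Gamma$. When $Q$ is invertible, the substitution $(U,V_1)\mapsto(UQ,Q^{-1}V_1)$ preserves all outputs and turns these columns into $\Gamma$. Let $\Pi(U,\vartheta)$ be the result, with the rows outside $S$ discarded. Then $\Pi$ is continuous on an open set, and $\widehat{\mathcal L}\ge\mathcal L_S(\Pi(\cdot))$ there.

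The set $\Pi^{-1}(\mathcal B)$ is closed in the whole $(U,\vartheta)$-space. Indeed, at a limit point of this set, $UQ$ has a row in each $B_\alpha$. By (e) it has rank $d$, so $Q$ is invertible, and continuity of $\Pi$ applies.

*The valleys.* Define

$$\mathcal T=\Pi^{-1}(\mathcal B)\cap\{\widehat{\mathcal L}<\ell\}.$$

By (3), replacing $\mathcal B$ by its interior does not change $\mathcal T$. Hence $\mathcal T$ is open, and it is relatively closed in $\{\widehat{\mathcal L}<\ell\}$.

It is also nonempty: take a minimizer of $\mathcal L_S$ on $\mathcal B$, and fit the samples outside $S$ exactly using (d). It is invariant under $(U,V_1)\mapsto(\lambda U,V_1/\lambda)$ for $\lambda>0$, so it contains a point with $U\in(-1,1)^{N\times d}$.

Since $j\ge2$, Theorem 6.1 shows that the attainable matrices $F_j$ are dense in this cube. The set $\mathcal U$ in the statement is therefore nonempty. It is open and relatively closed in $\{\mathcal L<\ell\}$, so it is a union of valleys. On it,

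$$\tfrac12M\tau^2\le\mathcal L<9AM\tau^2 .$$

Take $c=\tau^2/2$ and use $A\le2p'$. ∎

## 5. Implication for the NTK During Training

The set $\mathcal T$ does not change as an earlier layer grows. This limits any convergence theorem based on one wide layer in an arbitrary position.

**Theorem 5.1.** *Fix data and labels as in Theorem 3.1(ii), and fix $1\le k<j$. Let $n_k\to\infty$ with the other widths fixed. Initialize the entries of $W_l$ independently from $\mathcal N(0,2/n_{l-1})$.*

*(a) For each $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n_k$, we have $\lambda_{\min}(K_L)\ge\kappa n_k$ at initialization with probability at least $1-\varepsilon$.*

*(b) There is $\pi_0>0$ such that, for all large $n_k$, with probability at least $\pi_0$ the flow $\dot\theta=-\nabla\mathcal L$ satisfies*

$$\inf_{t\ge0}\mathcal L(\theta(t))\ge cM,\qquad \int_0^\infty\lambda_{\min}\big(K_L(\theta(t))\big)\,dt\le\tfrac12\log(36p').$$

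*Proof.* The rows of $F_{k-1}$ are almost surely distinct up to sign, by A1 or Theorem 6.1. Given $F_{k-1}$, the columns of $F_k$ are i.i.d., so almost surely

$$F_kF_k^T/n_k\to C:=\mathbb E_w\big[\cos(sF_{k-1}w)\cos(sF_{k-1}w)^T\big].$$

Lemma A.1 gives $C\succ0$.

Given $F_k$, the columns of $Z_{k+1}$ are independent with law $\mathcal N(0,2F_kF_k^T/n_k)$. Hence $\Xi=(Z_{k+1},W_{k+2},\dots,W_L)$ converges in law to a mixture of nondegenerate Gaussians. This limit is absolutely continuous and gives positive mass to every nonempty open set.

For (a), let the $i$-th row of $G$ be the gradient of the $i$-th output with respect to the $i$-th row of $Z_{k+1}$. This row is an analytic function of $\Xi$ and is not identically zero. It is therefore almost surely nonzero under the limit law. The block of $J$ belonging to $W_{k+1}$, together with Schur's inequality, gives

$$\lambda_{\min}(K_L)\ge\lambda_{\min}(F_kF_k^T\circ GG^T)\ge\lambda_{\min}(F_kF_k^T)\min_i\|G_{i:}\|^2 .$$

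This proves (a).

For (b), since $k+1\le j$, the event $\theta\in\mathcal U$ says that $\Xi$ lies in a nonempty open set that does not depend on $n_k$. The portmanteau theorem gives $\liminf\mathbb P(\theta\in\mathcal U)>0$.

The flow exists for all time because $\int\|\dot\theta\|^2dt\le\mathcal L(\theta(0))$. If it starts in $\mathcal U$, it stays there. By (1),

$$\frac d{dt}\log\mathcal L\le-2\lambda_{\min}(K_L).$$

Integrate, and use the two bounds on $\mathcal L$ in Theorem 3.1(ii). ∎

**Remark.** We use none of the estimates of Saratchandran et al. Their stated rate $\Theta(n_k^{3/2})$ cannot hold for $k=1$, because

$$\lambda_{\min}(K_L)\le (K_L)_{11}\le\sum_{l=1}^L s^{2(L-l)}\|(F_{l-1})_{1:}\|^2\prod_{r>l}\|W_r\|^2 .$$

With bounded weight variances and the other widths fixed, the right side has expectation $O(n_1)$. Thus the linear order in (a) is optimal for $k=1$.

## 6. Rank and Range of the Feature Matrix

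The proofs above use the following facts, which are proved in Appendix A.

**Theorem 6.1.** *Assume A1. For almost every $\theta$ and every $l\in[L-1]$, the matrix $F_l$ has rank $\min(N,n_l)$ and rationally independent rows. For $2\le l\le L-1$, its entries lie in $(-1,1)$ for almost every $\theta$, and its attainable values are dense in $[-1,1]^{N\times n_l}$.*

## 7. Related Work

Nguyen, Mondelli and Montúfar (2021) bound the minimum NTK eigenvalue of ReLU networks with one wide layer, and the use of Schur's inequality in Section 5 follows them. Bombari, Amani and Mondelli (2022) reach sublinear widths. Karhadkar, Murray and Montúfar (2024) allow spherical data of any dimension. Nguyen and Mondelli (2020) prove convergence for a wide layer followed by a pyramid, with a monotone activation.

The closest results to Theorem 3.1(i) are those of Nguyen (2019, 2021) and Li, Ding and Sun (2022). The case $k=L-1$ is due to the latter. For earlier positions, these papers need monotone activations and non-increasing widths after the wide layer. Our lifting of paths through full-rank matrices comes from Nguyen's argument. The heat flow allows the last hidden layer to expand by any amount.

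On the negative side, Li, Ding and Sun construct bad basins for shallow networks of width below $N$. Venturi, Bandeira and Bruna (2019) construct spurious valleys for shallow networks under specially chosen population distributions. Ding, Li and Sun (2019) and Petzka and Sminchisescu (2018) find suboptimal local minima in wide networks, but a local minimum need not lie in a spurious valley. Theorem 3.1(ii) gives an enclosing barrier, for random labels, in the presence of arbitrarily wide layers.

Lemma 4.1 is motivated by the causality principle of scale-space theory and its link to the maximum principle (Koenderink, 1984; Hummel, 1986). Using Kronecker's theorem to prescribe the phases of sinusoidal neurons is a standard device in approximation theory; see Yarotsky (2021).

## 8. Discussion and Conclusion

A wide layer controls the valleys of a cosine network, regardless of the other widths, from exactly the last three hidden positions. In earlier positions it can supply an arbitrarily large NTK gap at initialization without making the failure probability of gradient flow tend to zero. A training theorem for such networks must therefore impose further conditions, for example on the later widths or on the initialization.

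The results have limits. The absence of spurious valleys does not by itself prove that gradient descent converges. Our construction uses large weights, and we do not estimate $c$ or $\pi_0$. Both may be very small, and $\pi_0$ may depend on $N$. We have kept to the bias-free model of Saratchandran et al. Finally, some width patterns fall under neither part of Theorem 3.1, and classifying them remains open.

## A. Preliminary Lemmas

**Lemma A.1.** *If the rows of $F$ are distinct up to sign and $r\ne0$, then $r^T\cos(Fw)\ne0$ for almost every $w$.*

*Proof.* Distinct characters $w\mapsto e^{i\langle x,w\rangle}$ are linearly independent. So this analytic function of $w$ is not identically zero, and its zero set has measure zero. ∎

**Lemma A.2.** *Let $F\in\mathbb R^{A\times n}$ have rationally independent rows. Let $Z\in\mathbb R^{A\times n'}$ and $\varepsilon>0$. There is $R$ such that every ball of radius $R$ in $\mathbb R^{n\times n'}$ contains a matrix $W$ with $FW$ within $\varepsilon$ of $Z$ modulo $2\pi$.*

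*Proof.* Kronecker's theorem says that, under this hypothesis, the homomorphism $W\mapsto FW \bmod 2\pi$ has dense image in the torus. By compactness, the image of some ball about $0$ is $\varepsilon$-dense. The image of every translate of that ball is then $\varepsilon$-dense too. ∎

**Proof of Theorem 6.1.** We use induction on $l$ and Fubini's theorem. Suppose the rows of $F_{l-1}$ are distinct up to sign.

Apply Lemma A.1 to each of the countably many nonzero integer vectors $r$. For almost every $W_l$, the rows of $F_l$ are then rationally independent, and in particular nonzero and distinct up to sign.

Next apply Lemma A.1 to a nonzero vector orthogonal to the columns of $F_l$ already chosen. Each new column almost surely raises the rank, until the rank is $N$.

For $l\ge2$, the rows of $F_{l-1}$ are nonzero for almost every $\theta$, so almost surely no entry of $Z_l$ lies in $\pi\mathbb Z$. Density follows from Lemma A.2, applied to any attainable $F_{l-1}$ with rationally independent rows. ∎

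## B. Proof of Lemma 4.1

Let $\mathbf B_t$ be standard Brownian motion in $\mathbb R^d$ started at $u_0$. We have $\partial_tg_t+\frac12\Delta g_t=0$, and $\nabla g_t$ is bounded on bounded time intervals. By Itô's formula, $R_t=g_t(\mathbf B_t)$ is a continuous martingale. We obtain $u$ by selecting sample paths.

*Reaching the label.* Relabel so that $w_1$ has the largest norm. Then

$$e^{-t\|w_1\|^2/2}R_t=a_1\cos\langle w_1,\mathbf B_t\rangle+o(1),$$

with an error that is uniform over sample paths. The law of $\langle w_1,\mathbf B_t\rangle$ modulo $2\pi$ tends to the uniform law. Hence $\mathbb P(|R_t|\le C)\to0$ for every $C$, and $R_t$ almost surely leaves every bounded interval.

Suppose $y>R_0$. By optional stopping, $R_t$ leaves $(R_0-\varepsilon,y)$ through $y$ with probability

$$\frac{\varepsilon}{y-R_0+\varepsilon}>0 .$$

Fix one such sample path up to its exit time $T_0$, and call it $u$. The case $y<R_0$ is symmetric. If $y=R_0$, take $T_0=0$.

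*Staying near the label.* Let $T\ge T_0$. Restart the Brownian motion at time $T_0$ from $u(T_0)$, so that $R_{T_0}=y$. Let $K$ bound $\|\nabla g_t\|^2$ for $t\le T$, and put $\omega=\pi/(2\varepsilon)$. Consider

$$H_t=e^{K\omega^2(t-T_0)/2}\cos\big(\omega(R_t-y)\big),$$

stopped when $|R_t-y|$ first reaches $\varepsilon$. Before that time its drift is

$$\tfrac12\omega^2H_t\big(K-\|\nabla g_t(\mathbf B_t)\|^2\big)\ge0 .$$

So the stopped process is a bounded submartingale on $[T_0,T]$. It starts at $1$ and equals $0$ once stopped. With positive probability it is therefore not stopped by time $T$. Appending one such sample path to $u$ completes the proof. ∎

## C. Proof of Lemma 4.2

Write the hidden widths as $m_1,\dots,m_h>d$, and put $m_0=d$ and $q=m_h$. The network is

$$g(u;V_1,\dots,V_h,a)=a^T\cos\big(V_h^T\cos(\cdots\cos(V_1^Tu))\big).$$

We first choose the output weights. We then find suitable local maxima in a high-frequency limit of the network, and finally pass to finite weights.

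Given $a\in\mathbb R^q$, call $z\in\mathbb R^q$ *stable* if $\operatorname{diag}(a\circ\cos z)$ is positive definite on $(a\circ\sin z)^\perp$. Stability is an open condition, by compactness of the unit sphere.

**Lemma C.1.** *There is a vector $a$ with positive entries such that, for every nonzero $b\in\mathbb R^q$, some stable $z$ satisfies $b^T\cos z<0$.*

*Proof.* Put $\epsilon=4^{-q}/8$ and $a_i=(\epsilon/2)^i$. Then $\sum_{i>r}a_i\le\epsilon a_r$ for every $r$.

Any $z$ whose cosines are all positive is stable. This settles the case in which $b$ has a negative entry.

Otherwise, choose $r$ maximizing $4^{-r}b_r$, so that $b_r>0$. Take

$$\cos z_i=1\ \ (i<r),\qquad \cos z_r=-\tfrac12,\qquad \cos z_i=\epsilon\ \ (i>r).$$

Since $b_i\le4^{i-r}b_r$, we get $b^T\cos z\le b_r(\frac13-\frac12+\frac18)<0$.

To check stability, let $v\perp a\circ\sin z$ and put $\Lambda=\sum_{i\ne r}a_i\cos z_i\,v_i^2$. By Cauchy–Schwarz,

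$$\tfrac34a_r^2v_r^2\le\Lambda\sum_{i\ne r}\frac{a_i\sin^2z_i}{\cos z_i}\le a_r\Lambda .$$

So $\Lambda>0$ unless $v=0$. The quadratic form equals $\Lambda-\frac12a_rv_r^2\ge\Lambda/3$. ∎

**The limit model.** Fix this $a$. Define $E_l\in\mathbb R^{m_{l-1}\times m_l}$ as follows. The $r$-th row of $E_1$ is $(e_r-e_{d+1})^T$. For $l\ge2$, the $r$-th row of $E_l$ is $e_{\min(r,d+1)}^T$. These definitions use $m_l>d$, and they give

$$E_1\mathbf 1=0,\qquad E_l\mathbf 1=\mathbf 1\ \ (l\ge2),\qquad \operatorname{rank}(E_1\cdots E_h)=d. \tag{4}$$

Let $\mathcal H$ be the space of weight perturbations $\delta=(D_1,\dots,D_h,b)$ in which the first $d$ columns of $D_1$ vanish. Its dimension is $p'-d^2$.

A *state* is an arbitrary tuple $\mathbf z=(u,z_1,\dots,z_h)$ with $u\in\mathbb R^d$ and $z_l\in\mathbb R^{m_l}$. Put $\xi_0=u$, $\xi_l=\cos z_l$ and $\Sigma_l=-\operatorname{diag}(\sin z_l)$. For $v\in\mathbb R^d$ and $\delta\in\mathcal H$, define

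$$\Delta_1=E_1^Tv+D_1^T\xi_0,\qquad \Delta_l=E_l^T\Sigma_{l-1}\Delta_{l-1}+D_l^T\xi_{l-1}\quad(l\ge2),$$

$$\Phi_{\mathbf z}(v,\delta)=(a+b)^T\cos(z_h+\Delta_h).$$

Also put

$$\sigma_h=\Sigma_ha,\qquad \sigma_l=\Sigma_lE_{l+1}\sigma_{l+1}\ \ (l<h),\qquad P=E_h^T\Sigma_{h-1}E_{h-1}^T\cdots\Sigma_1E_1^T .$$

At $(v,\delta)=(0,0)$ we have

$$\nabla_v\Phi_{\mathbf z}=P^T\sigma_h=E_1\sigma_1,\qquad \nabla_v^2\Phi_{\mathbf z}=-P^T\operatorname{diag}(a\circ\xi_h)P. \tag{5}$$

The derivative in $\delta$ at that point is the linear form

$$\gamma_{\mathbf z}(\delta)=b^T\xi_h+\sum_{l=1}^h\xi_{l-1}^TD_l\sigma_l. \tag{6}$$

Call $\mathbf z$ a *peak* if $\sigma_h\ne0$, the gradient in (5) vanishes, and the Hessian in (5) is negative definite.

**Lemma C.2.** *For every nonzero $\delta\in\mathcal H$ there is a peak with $\gamma_{\mathbf z}(\delta)<0$.*

*Proof.* We choose the vectors $\sigma_l$ first and recover the state from them. Let

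$$\mathcal V=\ker E_1\times\mathbb R^{m_2}\times\dots\times\mathbb R^{m_h}.$$

For $\sigma\in\mathcal V$ and $l<h$, put $\Sigma_l=\operatorname{diag}\big(\sigma_l/(E_{l+1}\sigma_{l+1})\big)$, with entrywise division. Let $\mathcal V^\circ$ be the set on which no denominator vanishes and the resulting matrix $P$ is injective.

These conditions ask finitely many rational functions to be nonzero. By (4), they hold at $\sigma=(\mathbf 1,\dots,\mathbf 1)$. So $\mathcal V^\circ$ is open and dense in $\mathcal V$. It is also invariant under positive rescaling of each $\sigma_l$ separately.

Let $\mathcal Z$ be the set of stable $z$ that have no zero cosine and, if $b\ne0$, satisfy $b^T\cos z<0$. By Lemma C.1 it is nonempty and open. The map $z\mapsto-a\circ\sin z$ is a local diffeomorphism on $\mathcal Z$, so its image $\mathcal Z'$ is open.

Because $h\ge2$, the component $\sigma_h$ is unconstrained in $\mathcal V$. Hence some $\sigma\in\mathcal V^\circ$ has $\sigma_h\in\mathcal Z'$. Shrinking $\sigma_{h-1},\dots,\sigma_1$ in turn shows that the open set

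$$\mathcal O=\{\sigma\in\mathcal V^\circ:\ \sigma_h\in\mathcal Z',\ \ \|\Sigma_l\|_{\mathrm{op}}<1\text{ for all }l<h\}$$

is nonempty.

Choose $\sigma\in\mathcal O$ so that $D_l\sigma_l\ne0$ whenever $D_l\ne0$. This only requires avoiding finitely many proper subspaces of $\mathcal V$. For $l=1$, note that $D_1$ vanishes on $\operatorname{span}(e_1,\dots,e_d)$, which is a complement of $\ker E_1$. So a nonzero $D_1$ does not vanish on $\ker E_1$.

Choose $z_h\in\mathcal Z$ corresponding to $\sigma_h$. For $l<h$, the matrix $\Sigma_l$ prescribes $\sin z_l$. The entries of $\xi_l=\cos z_l$ are then nonzero, and their signs remain free. The vector $\xi_0=u$ is entirely free. Make these choices so that $\xi_{l-1}^TD_l\sigma_l<0$ whenever $D_l\ne0$. By (6), $\gamma_{\mathbf z}(\delta)<0$.

It remains to check that $\mathbf z$ is a peak. We have $\sigma_h\ne0$, because $E_h\sigma_h$ has no zero entry. We have $P^T\sigma_h=E_1\sigma_1=0$, so the gradient vanishes and the range of $P$ lies in $\sigma_h^\perp$. Stability of $z_h$ and injectivity of $P$ make the Hessian in (5) negative definite. ∎

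**Lemma C.3.** *Take finitely many states $\mathbf z^\alpha=(u_\alpha,z_1^\alpha,\dots,z_h^\alpha)$. Suppose that, for each $0\le l<h$, the vectors $(\xi_l^\alpha)_\alpha$ are rationally independent. Then there are sequences of matrices $\bar V_l$ and positive numbers $t_0,\dots,t_h$ along which*

$$g\big(u_\alpha+t_0v;\ \bar V_1+t_1D_1,\dots,\bar V_h+t_hD_h,\ a+b\big)\longrightarrow\Phi_{\mathbf z^\alpha}(v,\delta) \tag{7}$$

*locally uniformly in $(v,\delta)$, for every $\alpha$. Moreover $t_0\to0$, and the first $d$ columns of $\bar V_1$ eventually form an invertible matrix.*

*Proof.* For each integer $\nu\ge1$, put $t_h=1$ and proceed downwards through $l=h,\dots,1$.

Given $t_l$, apply Lemma A.2 to the rows $\xi_{l-1}^\alpha$, with targets $z_l^\alpha$ and accuracy $t_l/\nu$. Let $R$ be the resulting radius, and put $T_l=\nu\max(R,1)$. Choose $\bar V_l$ within $R$ of $T_lE_l$ so that each $\bar V_l^T\xi_{l-1}^\alpha$ is within $t_l/\nu$ of $z_l^\alpha$ modulo $2\pi$. Set $t_{l-1}=t_l/T_l$.

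As $\nu\to\infty$, we have $t_l\to0$ for $l<h$, and

$$(t_{l-1}/t_l)\bar V_l\to E_l .$$

This gives the last assertion, since the first $d$ columns of $E_1$ form the identity.

For (7), fix $\alpha$ and omit it from the notation. Put $\chi_0=v$ and $\chi_l=\Sigma_l\Delta_l$. Suppose the input to layer $l$ is $\xi_{l-1}+t_{l-1}(\chi_{l-1}+o(1))$, which holds for $l=1$. Multiplying by $(\bar V_l+t_lD_l)^T$ gives the pre-activation

$$z_l+t_l\big(E_l^T\chi_{l-1}+D_l^T\xi_{l-1}+o(1)\big)=z_l+t_l(\Delta_l+o(1))\pmod{2\pi}.$$

For $l<h$ we have $t_l\to0$, so its cosine is $\xi_l+t_l(\chi_l+o(1))$, and the induction continues. For $l=h$ we have $t_h=1$, which gives (7). All error terms are uniform on bounded sets of $(v,\delta)$. ∎

**Proof of Lemma 4.2.**

*Step 1: a finite family of peaks.* By Lemma C.2 and separation, the convex hull of the forms $\gamma_{\mathbf z}$, taken over all peaks, has $0$ in its interior. Steinitz's theorem (see Davis, 1954) says that if $0$ is interior to the convex hull of a subset of $\mathbb R^n$, then it is interior to the convex hull of at most $2n$ of its points. We obtain peaks $\mathbf z^1,\dots,\mathbf z^A$, with $A\le2p'$, whose forms satisfy

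$$\min_\alpha\gamma_\alpha(\delta)<0\qquad\text{for all }\delta\in\mathcal H\setminus\{0\}. \tag{8}$$

By compactness of the unit sphere, (8) survives small changes of the states.

*Step 2: rational independence.* Changing $u$ preserves the property of being a peak. For $1\le l<h$, so does multiplying $\sin z_l$ by a number slightly below $1$ while keeping the signs of the cosines, because this only rescales $P$. Since $\Sigma_l\ne0$ at a peak, this operation gives uncountably many nearby values of $\xi_l$.

The rational span of finitely many vectors is countable. Treating the states one at a time, we can therefore make the vectors $(\xi_l^\alpha)_\alpha$ rationally independent for each $0\le l<h$, while keeping (8).

Add two auxiliary states, with $z_h=0$ and $z_h=\pi\mathbf 1$. Choose their other components so that rational independence is preserved.

*Step 3: estimates in the limit model.* Let $\mu_\alpha=a^T\xi_h^\alpha$ for $\alpha\in[A]$. Since $\sigma_h^\alpha\ne0$, we have $|\mu_\alpha|<\|a\|_1$. Positive rescaling of $a$ preserves peaks and (8), so we may assume

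$$\max_\alpha|\mu_\alpha|<1<\|a\|_1 .$$

Write $\Phi_\alpha=\Phi_{\mathbf z^\alpha}$. Choose $\kappa,\rho>0$ such that

$$\min_\alpha\gamma_\alpha(\delta)\le-2\kappa\|\delta\|,\qquad \Phi_\alpha(v,0)\le\mu_\alpha-2\kappa\|v\|^2\quad(\|v\|\le\rho).$$

For $\|v\|\le\rho$ and $\|\delta\|\le1$, Taylor's theorem gives

$$\Phi_\alpha(v,\delta)=\Phi_\alpha(v,0)+\gamma_\alpha(\delta)+O\big(\|v\|\|\delta\|+\|\delta\|^2\big).$$

Hence, for a constant $C$,

$$\Phi_\alpha(v,\delta)\le\mu_\alpha-\kappa\|v\|^2+\gamma_\alpha(\delta)+C\|\delta\|^2 .$$

Choose $\eta>0$ small enough that the following hold whenever $\|\delta\|\le\eta$.

1. Some $\alpha$ satisfies $\Phi_\alpha(v,\delta)\le\mu_\alpha-\kappa\|\delta\|$ for all $\|v\|\le\rho$.
2. Every $\alpha$ satisfies $\Phi_\alpha(v,\delta)\le\mu_\alpha-\kappa\rho^2/2$ for $\|v\|=\rho$.
3. Every $\alpha$ satisfies $|\Phi_\alpha(0,\delta)-\mu_\alpha|\le\kappa\rho^2/4$.
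4. At $v=0$, the two auxiliary functions are respectively at least $(1+\|a\|_1)/2$ and at most $-(1+\|a\|_1)/2$.

Then choose $\tau>0$ with

$$5\sqrt A\,\tau\le\kappa\eta,\qquad 16\tau<\kappa\rho^2,\qquad 2\tau<\|a\|_1-1,\qquad \max_\alpha\mu_\alpha+3\tau<1 .$$

Set $I_\alpha=(\mu_\alpha+2\tau,\ \mu_\alpha+3\tau)$.

*Step 4: finite weights.* The vectors $u_\alpha$, $\alpha\in[A]$, span $\mathbb R^d$. Otherwise take $x\ne0$ orthogonal to all of them, and let $\delta$ have $D_1=xe_{d+1}^T$ and all other components zero. Then $\gamma_\alpha(\delta)=0$ for every $\alpha$, contradicting (8).

Apply Lemma C.3. Take a term of the sequence for which:

- the error in (7) is at most $\tau$ for $\|v\|\le\rho$, $\|\delta\|\le\eta$ and all $A+2$ states;
- the first $d$ columns of $\bar V_1$ form an invertible matrix $\Gamma$;
- $t_0$ is small enough that the balls $B_\alpha=\{u_\alpha+t_0v:\|v\|\le\rho\}$ satisfy (e).

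Let $\bar\vartheta=(\bar V_1,\dots,\bar V_h,a)$, and let $\mathcal W$ be the set of weights appearing in (7) for $\delta\in\mathcal H$ with $\|\delta\|\le\eta$.

Property (a) holds because $\Phi_\alpha(0,0)=\mu_\alpha$.

For (b), item 1 gives an $\alpha$ with $y-g(u;\vartheta)\ge\tau+\kappa\|\delta\|$ for all $u\in B_\alpha$ and $y\in I_\alpha$. On $\partial\mathcal W$ we have $\|\delta\|=\eta$, so this is at least $5\sqrt A\,\tau$.

For (c), item 2 bounds the left side below by $\kappa\rho^2/2$. Item 3 bounds the right side above by $\kappa\rho^2/4+4\tau$, which is smaller.

For (d), item 4 shows that $g(\cdot\,;\vartheta)$ takes a value above $1$ and a value below $-1$. The intermediate value theorem completes the proof. ∎
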